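# Early choices last: stability of multi-pass SGD on nonconvex Morse risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** On nonconvex losses with several basins, the known stability bounds for stochastic gradient descent (SGD) deteriorate with training time, while landscape arguments need at least as many samples as parameters. We remove both restrictions for smooth losses whose population risk is strongly Morse. With $n$ samples in dimension $d$, we prove three results: (i) randomly initialized multi-pass SGD with nearly constant steps has expected generalization gap $O(\log^2(nd)/n)$ at all times; (ii) full-batch gradient descent, from the same initialization, can overfit by a constant for $n$ as large as $d/20$; (iii) for SGD, order $\log d$ samples are necessary. The sample complexities of the two methods are thus exponentially far apart.

## 1 Introduction

Hardt, Recht and Singer [12] showed that SGD generalizes when it is stopped early. Their nonconvex bound needs steps of order $1/t$ and grows polynomially with the number of iterations. Their analysis left two questions.

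1. Does nonconvex SGD remain stable when it runs for many epochs with large steps?
2. Their argument relies on the delay before SGD first meets a given sample, which has no analogue for full-batch gradient descent (GD). Is GD really worse on smooth nonconvex problems? They call for lower bounds on this point.

The first question needs an assumption on the landscape, since their bound is close to tight in the worst case [23]. A standard assumption that allows saddles and many local minima is the strong Morse property of the population risk. Under it, Mei, Bai and Montanari [18] show that the empirical and population landscapes match once $n\gtrsim d\log d$. That result does not cover $d\gg n$, and it does not distinguish between algorithms.

We answer both questions for this class. Our starting point is the study of imbalanced learning by Bachoc, Bolte, Boustany and Loubes [2]. They split a loss into a strongly Morse majority term and a small minority term. A Kantorovich argument then pairs the critical points of the two landscapes and shows that the minority can oppose descent only in small balls around these points.

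We let the population risk play the majority and the sampling error play the minority. For $n\ll d$ this error is not uniformly small, so we use the perturbation argument only at the points that SGD visits. We show that SGD commits to a basin after seeing polylogarithmically many samples. All other samples are independent of this choice, and they keep the iterates in that basin.

**Contributions.**

— We bound the stability and the generalization gap of multi-pass SGD by $O(\log^2(nd)/n)$, uniformly in time (Theorem 1 and Corollary 1). No noise is injected, and the gradient noise may be degenerate.

— We identify the limit of SGD. It is the empirical minimizer paired with a population minimizer, at distance $\widetilde O(n^{-1/2})$ from it (Theorem 2). For the solution that SGD finds, this lowers the requirement $n\gtrsim d\log d$ of [18] to a polylogarithm of $d$.

— We construct smooth problems in the same class on which GD overfits for every sample, with $d$ linear in $n$ (Theorem 3). We also show that SGD needs $\Omega(\log d)$ samples (Proposition 2).

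**Related literature.** The bound of [12] is refined in [15], still for steps of order $1/t$. Recent work transfers stability to gradient generalization [5, 19]. Bounds free of the horizon are known under the Polyak–Łojasiewicz inequality [4, 16], which excludes saddles and suboptimal minima, and for empirical risk minimization on strict saddle problems [11]. Closest to our setting, [22] treats population risks that are strongly convex near their minima, and its nonconvex results need $d/n$ to be small. Other time-uniform bounds rely on injected noise [8, 24], or contain a term that does not vanish with $n$ [24].

SGD and GD have been separated for nonsmooth losses [1, 21, 17]. The paper [4] gives a nonconvex example where SGD is stable and GD is not, but instability alone does not imply overfitting.

Our proofs borrow several ideas. The delay argument is from [12], and cutting time into blocks is the ODE method [3]. Comparing two trajectories near a saddle is from [13]; we transport this comparison back to the initialization. Our GD lower bound uses a packing as in [9] and stores the sample in the iterate as in [20, 17].

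**Notations.** They are collected in Appendix A.1.

## 2 Generalization on strongly Morse risks

### 2.1 The setting: regular problems and SGD

Let $\ell(\theta;z)$ be a loss, twice continuously differentiable in $\theta\in\mathbb R^d$. Let $S=(Z_1,\dots,Z_n)$ be i.i.d. with law $P$, where $n\ge3$. Set
$$L(\theta)=\mathbb E\,\ell(\theta;Z_1),\qquad L_S(\theta)=\frac1n\sum_{i=1}^n\ell(\theta;Z_i).$$

**Regular problems.** For $K\ge1\ge\delta>0$, the problem $(\ell,P)$ is *$(K,\delta)$-regular* if the following hold for all $\theta,\theta',z,z'$.

- **(A1) Smoothness.** $\|\nabla\ell(\theta;z)\|\le K$, $\ \|\nabla^2\ell(\theta;z)\|\le K$, and $\|\nabla^2\ell(\theta;z)-\nabla^2\ell(\theta';z)\|\le K\|\theta-\theta'\|$.
- **(A2) Range.** $|\ell(\theta;z)-\ell(\theta;z')|\le K$ and $L(0)-\inf L\le K$.
- **(A3) Strong Morse property.** $\|\nabla L(\theta)\|\le\delta\ \Longrightarrow\ \sigma_{\min}(\nabla^2L(\theta))\ge\delta$.

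The number of critical points is unrestricted. Condition (A3) concerns $L$ only, and $L_S$ may have many additional critical points.

**The algorithm.** The initial point $\theta_0$ is uniform on the cube $[-d^{-1/2},d^{-1/2}]^d$, so $\|\theta_0\|\le1$. The indices $i_t$ are uniform on $\{1,\dots,n\}$. These variables and $S$ are all independent. SGD is
$$\theta_{t+1}=\theta_t-\eta_t\nabla\ell(\theta_t;\xi_t),\qquad \xi_t=Z_{i_t}.$$
The steps are deterministic and positive, and the elapsed time $\Gamma_t=\sum_{k<t}\eta_k$ tends to infinity. We write $\theta_t^{(i)}$ for the run with the same $\theta_0$ and the same indices, in which $Z_i$ is replaced by an independent copy.

### 2.2 Stability at all times

**Theorem 1 (Time-uniform stability).** *There are $c,C_0,C>0$, depending only on $(K,\delta)$, with the following property. Consider a $(K,\delta)$-regular problem and steps satisfying*
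$$\eta_t\le\frac{c}{\log(nd(t+1))}.\tag{1}$$
*Let $N=\min\{t:\Gamma_t\ge C_0\log(nd)\}$. Then, for every $T\ge0$ and every $i$,*
$$\mathbb E\min\{1,\|\theta_T-\theta_T^{(i)}\|\}\le\frac{CN}{n},\qquad \big|\mathbb E[L(\theta_T)-L_S(\theta_T)]\big|\le\frac{CN}{n}.\tag{2}$$

**Corollary 1 (Step sizes and fixed data sets).**

*(a) With equality in (1), both quantities in (2) are at most $C\log^2(nd)/n$ for all $T$.*

*(b) With a constant step $\eta$, both are at most $C\log(nd)/(\eta n)$ for all $T\le e^{c/\eta}/(nd)$.*

*(c) Let $S$ be a fixed data set whose empirical distribution defines a $(K,\delta)$-regular problem. Under (1), the first bound in (2) holds between $S$ and any data set differing from it in one point.*

**Comments on Theorem 1 and Corollary 1.** Up to logarithms, this is the rate that [12] obtains for strongly convex losses. The number of iterations, which governs their nonconvex bound, is replaced by the number $N$ of steps needed to choose a basin. Part (c) is a worst-case statement, with no assumption on how the data were generated.

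Our constants are exponential in a polynomial of $K/\delta$. This comes from passing through a chain of saddles, which is known to slow down gradient methods [7].

### 2.3 A machine learning view: selected and fitted predictors

SGD first *selects* a population minimizer, using a minority of the sample. It then *fits* the whole sample within the corresponding basin.

**Theorem 2 (Pairing of the two predictors).** *In the setting of Theorem 1, assume $n\ge CN$. With probability at least $1-10/n$, there is a local minimizer $\theta^\star$ of $L$, determined by $\theta_0,\xi_0,\dots,\xi_{N-1}$, such that:*

*(i) $\|\theta_t-\theta^\star\|\le\delta/(8K)$ for all $t\ge N$;*

*(ii) $L_S$ has exactly one critical point $\widehat\theta$ in $B(\theta^\star,\delta/(16K))$; it is a local minimizer, and*
$$\|\widehat\theta-\theta^\star\|\le C\Big(\sqrt{\tfrac{\log(nd)}n}+\tfrac Nn\Big);$$

*(iii) if $\eta_t\log t\to0$, then $\theta_t\to\widehat\theta$.*

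## 3 Training with stochastic and full gradients

### 3.1 The adverse zone and blocks of steps

We fix the constants
$$r=\frac{\delta}{16K},\qquad \tau=\frac{\delta^4r^2}{3000K^3},\qquad h=\frac{\tau}{4K^2},\qquad c=\frac{\tau^2h}{256K^2}.$$

The first lemma is the mechanism behind [2, Theorem 2]. A perturbation of size $s$ can oppose descent only where $\|\nabla L\|\le s$, and this zone lies in small balls around critical points.

**Lemma 1 (Adverse zone).**

*(i) If $u$ is a critical point of $L$ and $\|\theta-u\|\le16r$, then $\|\nabla L(\theta)\|\ge\frac\delta2\|\theta-u\|$. In particular, distinct critical points are more than $16r$ apart.*

*(ii) If $\|\nabla L(\theta)\|\le s\le\delta^2/(4K)$, then $L$ has a critical point within $2s/\delta$ of $\theta$.*

Let $t_0=0$, and let $t_{j+1}$ be the first $t$ with $\Gamma_t-\Gamma_{t_j}\ge h$. *Block $j$* consists of the steps $t_j\le t<t_{j+1}$. By (1), its duration $h_j=\Gamma_{t_{j+1}}-\Gamma_{t_j}$ lies in $[h,2h]$.

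Let $\Psi_j$ be the composition of the SGD updates in block $j$, and set
$$\bar\theta_j=\theta_{t_j},\qquad \ell_j=\frac1{h_j}\sum_{t_j\le t<t_{j+1}}\eta_t\,\ell(\cdot\,;\xi_t).$$
Block $j$ is *accurate at $u$* if
$$\|\nabla\ell_j(u)-\nabla L(u)\|\le\tau\quad\text{and}\quad\|\nabla^2\ell_j(u)-\nabla^2L(u)\|\le\tau .$$
This is the smallness condition on the minority in [2], imposed at a single point.

**Lemma 2 (A block is a perturbed gradient step).**

*(a) For all $\theta$,*
$$\|\Psi_j(\theta)-\theta+h_j\nabla\ell_j(\theta)\|\le h_j\tau,\qquad \|D\Psi_j(\theta)-I+h_j\nabla^2\ell_j(\theta)\|\le h_j\tau .$$
*Moreover, $\|D\Psi_j-I\|\le1/2$ and $D\Psi_j$ is $1$-Lipschitz.*

*(b) Suppose block $j$ is accurate at a critical point $u$ of $L$, and let $H=\nabla^2L(u)$. For $\theta,\theta'\in B(u,r)$,*
$$\|\Psi_j(\theta)-\Psi_j(\theta')-(I-h_jH)(\theta-\theta')\|\le\tfrac14h_j\delta\|\theta-\theta'\|.\tag{3}$$
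*If $u$ is a local minimizer, then $\Psi_j$ maps $B(u,r)$ into itself and is a $(1-h\delta/2)$-contraction there.*

Call the index $j$ *free* if $\bar\theta_j$ is at distance more than $r$ from every critical point of $L$. Let $u_j=\bar\theta_j$ if $j$ is free. Otherwise, let $u_j$ be the unique critical point within $r$ of $\bar\theta_j$.

**Lemma 3 (Few free indices).** *There is $F=F(K,\delta)$ such that, for any $J$, if each block $j<J$ is accurate at $\bar\theta_j$, then at most $F$ indices $j<J$ are free.*

### 3.2 Upper bound on the selection time

It remains to control the time spent near saddles. Gradient noise need not help, because it may vanish in the unstable directions. We use only the randomness of $\theta_0$.

**Lemma 4 (Leaving a saddle).** *Fix the sequence $(\xi_t)$ and integers $j,k\ge0$. Consider the event that, for some saddle $u$ of $L$, the points $\bar\theta_j,\dots,\bar\theta_{j+k}$ lie in $B(u,r)$ and the blocks $j,\dots,j+k-1$ are accurate at $u$. Its probability over $\theta_0$ is at most*
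$$8d\,16^j\,(1+h\delta/2)^{-k}.$$

There is no union bound over saddles in this estimate, so their number plays no role.

**Proposition 1 (Selection time).** *There is an integer $J$, depending only on $(K,\delta,n,d)$, with $2hJ\le C_0\log(nd)$ and the following property. For any fixed $(\xi_t)$, the probability over $\theta_0$ that both statements below hold is at most $1/n$:*

- *each block $j<J$ is accurate at $\bar\theta_j$ and at $u_j$;*
- *$\bar\theta_J$ is not within $r$ of a local minimizer of $L$.*

### 3.3 Lower bounds on the sample size

GD uses the update $\theta_{t+1}=\theta_t-\eta_t\nabla L_S(\theta_t)$. It reads the entire sample while it waits near a saddle, and the unstable directions can amplify what it has read.

**Theorem 3 (GD needs linearly many samples).** *There are absolute constants $K,\delta,c_1,C_1,d_0$ with the following property. For all $n$ and all $d\ge\max\{20n,d_0\}$, there is a $(K,\delta)$-regular problem on which GD with any steps $\eta_t\le c_1$ satisfies*
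$$L(\theta_t)-L_S(\theta_t)\ge1\quad\text{and}\quad\|\nabla L(\theta_t)\|\ge1\qquad\text{whenever }\ \Gamma_t\ge C_1\log(d/|s_0|).$$
*This holds for every sample $S$ and every $\theta_0$ in the initialization cube whose first coordinate $s_0$ is nonzero.*

With probability $1-1/d$ we have $|s_0|\ge d^{-3/2}$, so overfitting starts by time $O(\log d)$ and never stops. For $d=20n$, Corollary 1(a) gives SGD a gap of $O(\log^2n/n)$ on the same problem, from the same initialization and with the same steps.

The dimension cannot be removed from Theorem 1, even when $L$ is convex.

**Proposition 2 (SGD needs logarithmically many samples).** *Let $P$ be uniform on $\{-1,1\}^d$ and*
$$\ell(\theta;z)=\sqrt{1+\|\theta\|^2}-\frac{\sum_\nu z_\nu\theta_\nu^2}{1+\|\theta\|^2}.$$
*This problem is $(K,1/2)$-regular for an absolute $K$. If $d\ge2^{n+3}$, $\eta_t\le1/10$ and $\eta_t\to0$, then SGD satisfies $\liminf_t\mathbb E[L(\theta_t)-L_S(\theta_t)]\ge1/3$.*

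## 4 Conclusion

On strongly Morse risks, the two questions of the introduction have the following answers.

— Long training does not make SGD unstable. The relevant quantity is the number of samples seen before a basin is chosen.

— SGD needs between order $\log d$ and order $\log^2d$ samples to generalize at all times. GD needs order $d$ at least, which matches the uniform convergence threshold of [18] up to a logarithm.

The exact power of $\log d$ remains open. The Morse assumption also excludes risks with continuous symmetries, and our results do not cover them.

## References

[1] I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.

[2] F. Bachoc, J. Bolte, R. Boustany, J.-M. Loubes. When majority rules, minority loses: bias amplification of gradient descent. NeurIPS, 2025.

[3] M. Benaïm. Dynamics of stochastic approximation algorithms. Séminaire de Probabilités XXXIII, 1999.

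[4] Z. Charles, D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. ICML, 2018.

[5] H. Chen, K. Wei, X. Yuan, L. Luo. Stability and generalization of stochastic nonconvex optimization under heavy-tailed noise: from gradient norm to Goldstein stationarity. arXiv:2601.19730.

[6] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[7] S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. NeurIPS, 2017.

[8] T. Farghly, P. Rebeschini. Time-independent generalization bounds for SGLD in non-convex settings. NeurIPS, 2021.

[9] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.

[10] O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.

[11] A. Gonen, S. Shalev-Shwartz. Fast rates for empirical risk minimization of strict saddle problems. COLT, 2017.

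[12] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML, 2016; arXiv:1509.01240.

[13] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.

[14] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[15] I. Kuzborskij, C. Lampert. Data-dependent stability of stochastic gradient descent. ICML, 2018.

[16] Y. Lei, Y. Ying. Sharper generalization bounds for learning with gradient-dominated objective functions. ICLR, 2021.

[17] R. Livni. The sample complexity of gradient descent in stochastic convex optimization. NeurIPS, 2024.

[18] S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. Ann. Statist., 2018.

[19] T. Nguyen-Cung, B. T. Nguyen. Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677.

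[20] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients. ALT, 2025.

[21] A. Sekhari, K. Sridharan, S. Kale. SGD: the role of implicit regularization, batch-size and multiple epochs. NeurIPS, 2021.

[22] M. Yi, R. Wang, Z.-M. Ma. Characterization of excess risk for locally strongly convex population risk. NeurIPS, 2022.

[23] Y. Zhang, W. Zhang, S. Bald, V. Pingali, C. Chen, M. Goswami. Stability of SGD: tightness analysis and improved bounds. UAI, 2022.

[24] L. Zhu, M. Gürbüzbalaban, A. Raj, U. Şimşekli. Uniform-in-time Wasserstein stability bounds for (noisy) stochastic gradient descent. NeurIPS, 2023.

## A Notations and auxiliary results

### A.1 Notations

Norms are Euclidean for vectors and operator norms for matrices. The smallest singular value is $\sigma_{\min}$, the Jacobian of $\Psi$ is $D\Psi$, and $B(u,r)$ is a closed ball. A *saddle* is a critical point whose Hessian has a negative eigenvalue. By (A3), every critical point of $L$ is a saddle or a nondegenerate local minimizer.

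We write $\lambda=\log(nd)\ge1$. The constant $C$ may change from line to line and depends only on $(K,\delta)$.

### A.2 Concentration

We use the matrix Azuma inequality [6, Theorem 7.1] in the following form. Let $X_k$ be martingale differences with values in the symmetric $d\times d$ matrices or in $\mathbb R^d$, with $\|X_k\|\le a_k$ for deterministic $a_k$. Then
$$\mathbb P\Big(\Big\|\sum X_k\Big\|\ge s\Big)\le2d\exp\Big(-\frac{s^2}{8\sum a_k^2}\Big).\tag{4}$$
The vector case follows by symmetric dilation.

**Lemma 5.** *Let $(\mathcal F_t)$ be a filtration for which $\xi_t$ is $\mathcal F_{t+1}$-measurable, and let $u$ be $\mathcal F_{t_j}$-measurable. Outside an event of probability $4/(n(j+1))^2$, the following implication holds. If, for every $t$ in block $j$, the $\mathcal F_t$-conditional means of $\nabla\ell(u;\xi_t)$ and $\nabla^2\ell(u;\xi_t)$ are within $\tau/2$ of $\nabla L(u)$ and $\nabla^2L(u)$, then block $j$ is accurate at $u$.*

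*Proof.* Apply (4) to the centered gradients and to the centered Hessians, weighted by $\eta_t$, with $a_t=2K\eta_t$ and $s=h_j\tau/2$. Since $t_j\ge j$, condition (1) gives $\sum\eta_t^2\le h_jc/\log(nd(j+1))$. The exponent in (4) is therefore at least $2\log(nd(j+1))$ in absolute value. ∎

These probabilities sum over $j$ to at most $7/n^2$.

## B Proofs

### B.1 Proofs of Section 3.1

**Proof of Lemma 1.** (i) Taylor's formula and (A3) give
$$\|\nabla L(\theta)\|\ge\delta\|\theta-u\|-\tfrac K2\|\theta-u\|^2,$$
and $16r=\delta/K$.

(ii) Let $H=\nabla^2L(\theta)$, so that $\|H^{-1}\|\le1/\delta$ by (A3). On $B(\theta,2s/\delta)$, the map $x\mapsto x-H^{-1}\nabla L(x)$ has derivative of norm at most $2Ks/\delta^2\le1/2$. It moves $\theta$ by at most $s/\delta$. Hence it is a contraction of this ball into itself, and its fixed point is critical. ∎

**Proof of Lemma 2.** (a) Note that $Kh_j\le1/4$ and $2K^2h_j\le\tau$. Starting from $\theta$, all intermediate iterates of the block stay within $Kh_j$ of $\theta$. Evaluating the gradients at $\theta$ instead therefore costs at most $K^2h_j^2$, which gives the first bound.

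Next, $D\Psi_j$ is a product of matrices $I-\eta_tA_t$, where $A_t$ is the Hessian of $\ell(\cdot\,;\xi_t)$ at the intermediate iterate. This product is within $e^{Kh_j}-1-Kh_j\le K^2h_j^2$ of $I-\sum\eta_tA_t$. Evaluating the Hessians at $\theta$ costs another $K^2h_j^2$, which gives the second bound.

Finally, $\|D\Psi_j-I\|\le e^{1/4}-1\le1/2$. Telescoping the product shows that $D\Psi_j$ is Lipschitz with constant $Kh_je^{2Kh_j}\le1$.

(b) On $B(u,r)$, part (a), accuracy and (A1) give
$$\|D\Psi_j-(I-h_jH)\|\le h_j(2\tau+Kr)\le h_j\delta/4,$$
and (3) follows by integration.

If $u$ is a minimizer, then $\|I-h_jH\|\le1-h_j\delta$, so $\Psi_j$ is a $(1-h_j\delta/2)$-contraction on the ball. The ball is invariant because $\|\Psi_j(u)-u\|\le2h_j\tau\le h_j\delta r/2$. ∎

**Proof of Lemma 3.** Let $g_j=\nabla L(\bar\theta_j)$. By Lemma 2(a), $\bar\theta_{j+1}=\bar\theta_j-h_j(g_j+e_j)$ with $\|e_j\|\le2\tau$. Since $Kh_j\le1$, smoothness gives
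$$L(\bar\theta_{j+1})\le L(\bar\theta_j)-\frac{h_j}2\big(\|g_j\|^2-4\tau^2\big).\tag{5}$$
If $j$ is free, Lemma 1(ii) gives $\|g_j\|>\delta r/2$. The risk then decreases by at least $\gamma:=h\delta^2r^2/16$.

Call a *visit* a maximal interval $[a,b]$ of non-free indices in $\{0,\dots,J-1\}$. A block moves the iterate by at most $Kh_j\le r$. By Lemma 1(i), all points of a visit thus lie in a single ball $B(u,r)$.

We claim that $L(\bar\theta_{b+1})-L(\bar\theta_a)\le\gamma/2$. This follows from (5) if $\|g_j\|>2\tau$ throughout $[a,b]$. Otherwise, let $a'$ and $b'$ be the first and last indices in $[a,b]$ with $\|g_j\|\le2\tau$. By (5),
$$L(\bar\theta_{a'})\le L(\bar\theta_a),\qquad L(\bar\theta_{b+1})\le L(\bar\theta_{b'})+2h_{b'}\tau^2 .$$
By Lemma 1(i), both $\bar\theta_{a'}$ and $\bar\theta_{b'}$ are within $4\tau/\delta$ of $u$. Their risks are therefore within $8K\tau^2/\delta^2$ of $L(u)$. The total increase is at most $17K\tau^2/\delta^2$, which is at most $\gamma/2$ by the choice of $\tau$. This proves the claim.

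If there are $f$ free indices, there are at most $f+1$ visits. Since $L(\theta_0)-\inf L\le2K$,
$$-2K\le-f\gamma+(f+1)\gamma/2 .$$
Hence $f\le F:=\lceil4K/\gamma\rceil+1$. ∎

### B.2 Proofs of Section 3.2

**Proof of Lemma 4.** Let $\Phi=\Psi_{j-1}\circ\dots\circ\Psi_0$, so that $\bar\theta_j=\Phi(\theta_0)$. By Lemma 2(a) and the chain rule, $\|D\Phi\|\le2^j$, $\|(D\Phi)^{-1}\|\le2^j$, and $D\Phi$ is $4^j$-Lipschitz.

*Localization.* Cut the initialization cube into congruent subcubes of diameter $\rho\in[r8^{-j}/2,\ r8^{-j}]$. Their side is $\rho/\sqrt d$. Fix one subcube $Q$, with center $x_Q$, and let $E\subset Q$ be the set of initial points for which the event occurs.

The set $\Phi(Q)$ has diameter at most $r$, so it meets at most one ball $B(u,r)$ with $u$ critical. If $E$ is nonempty, then this $u$ is a saddle and the blocks $j,\dots,j+k-1$ are accurate at $u$.

Write $w=w_-+w_+$ for the decomposition of a vector along the negative and positive eigenspaces of $H=\nabla^2L(u)$. Choose a unit vector $v$ such that $D\Phi(x_Q)v$ lies in the negative eigenspace. Its norm $a$ is at least $2^{-j}$.

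*Two points on a line.* Suppose that $x$ and $x+sv$ both belong to $E$, and let $w=\Phi(x+sv)-\Phi(x)$. Then
$$\|w-sD\Phi(x_Q)v\|\le|s|\,4^j\rho\le|s|a/2 .$$
Hence $\|w_+\|\le|s|a/2\le\|w_-\|$.

Let $w'$ be the difference of the two trajectories one block later. Using (3) and $\|w\|\le2\|w_-\|$, we get
$$\|w'_-\|\ge\Big(1+\frac{h_j\delta}2\Big)\|w_-\|,\qquad \|w'_+\|\le(1-h_j\delta)\|w_+\|+\frac{h_j\delta}2\|w_-\|\le\|w_-\| .$$
So $\|w'_+\|\le\|w'_-\|$, and the argument repeats over the $k$ blocks. At the end both points are still in $B(u,r)$, which forces
$$|s|\le s_{\max}:=4r\,2^j(1+h\delta/2)^{-k}.$$

*Volume.* Every line parallel to $v$ meets $E$ in a set of length at most $s_{\max}$. The projection of $Q$ along $v$ has $(d-1)$-volume $(\rho/\sqrt d)^{d-1}\|v\|_1$, and $\|v\|_1\le\sqrt d$. By Fubini's theorem,
$$\frac{\operatorname{vol}E}{\operatorname{vol}Q}\le\frac{d\,s_{\max}}{\rho}\le8d\,16^j(1+h\delta/2)^{-k}.$$
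Averaging over the subcubes finishes the proof. ∎

**Proof of Proposition 1.** Let
$$k_j=\Big\lceil\frac4{h\delta}\log(16\,nd\,32^j)\Big\rceil,$$
so that $1\le k_j\le C'(j+\lambda)$ for some $C'=C'(K,\delta)$. Set
$$J=\lceil(1+C')^{2F+1}\lambda\rceil,\qquad C_0=4(1+C')^{2F+1}.$$
Then $2hJ\le C_0\lambda$.

The event of Lemma 4 for $(j,k_j)$ has probability at most $2^{-j}/(2n)$. Outside a set of probability $1/n$, none of these events occurs. Assume this, and assume that each block $j<J$ is accurate at $\bar\theta_j$ and at $u_j$.

Suppose that no $\bar\theta_j$ with $j<J$ is within $r$ of a local minimizer. By Lemma 3, $\{0,\dots,J-1\}$ splits into at most $2F+1$ intervals, each a single free index or a visit to a saddle. An interval starting at $a$ has at most $k_a$ elements. The next starting point $a'$ therefore satisfies $a'+\lambda\le(1+C')(a+\lambda)$. It follows that $J+\lambda\le(1+C')^{2F+1}\lambda$, a contradiction.

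So some $\bar\theta_j$ with $j<J$ lies in $B(u,r)$ for a local minimizer $u$. By Lemma 2(b) and induction, so does $\bar\theta_J$. ∎

### B.3 Proofs of Section 2

We have $\Gamma_{t_J}\le2hJ\le C_0\lambda$, so $t_J\le N$. Also $N\ge\lambda$. For $n\ge CN$ with $C$ large enough,
$$\zeta:=8K\sqrt{\lambda/n}+2KN/n\le\tau/2 .$$
We assume this below, since otherwise (2) is trivial by (A2).

**Proof of Theorem 2.** *Selection.* Let $\mathcal F_t$ be generated by $\theta_0$ and $(i_k,\xi_k)_{k<t}$. Given $\mathcal F_t$, the index $i_t$ is new with probability at least $1-t/n$, and in that case $\xi_t$ has law $P$. So for $t<t_J$, the conditional means in Lemma 5 are within $2KN/n\le\tau/2$ of their population values.

Thus, outside an event of probability $14/n^2$, each block $j<J$ is accurate at $\bar\theta_j$ and at $u_j$. Since $\theta_0$ is independent of $(\xi_t)$, Proposition 1 applies. Outside a further event of probability $1/n$, the point $\theta^\star:=u_J$ is a local minimizer of $L$ and $\bar\theta_J\in B(\theta^\star,r)$.

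*The unseen majority.* The point $\theta^\star$ is $\mathcal F_{t_J}$-measurable. Given $\mathcal F_{t_J}$, all but at most $N$ of the samples are i.i.d. with law $P$. Apply (4) to these samples and (A1) to the others. Outside an event of probability $4/n^2$,
$$\|\nabla L_S(\theta^\star)-\nabla L(\theta^\star)\|\le\zeta,\qquad\|\nabla^2L_S(\theta^\star)-\nabla^2L(\theta^\star)\|\le\zeta.\tag{6}$$

*Later epochs.* Let $\mathcal G_t$ be generated by $\theta_0$, $S$ and $(i_k)_{k<t}$. For this filtration and $t\ge t_J$, the conditional means at $\theta^\star$ are $\nabla L_S(\theta^\star)$ and $\nabla^2L_S(\theta^\star)$. By (6) and Lemma 5, outside an event of probability $7/n^2$, every block $j\ge J$ is accurate at $\theta^\star$.

Let $\mathcal E$ be the event on which all of the above holds. Its complement has probability at most $1/n+25/n^2\le10/n$. By Lemma 2(b), on $\mathcal E$,
$$\bar\theta_j\in B(\theta^\star,r)\ \text{ and }\ \Psi_j\text{ is a }(1-h\delta/2)\text{-contraction of }B(\theta^\star,r),\qquad\text{for all } j\ge J.\tag{7}$$
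The iterates move by at most $r$ within a block, which proves (i).

*Pairing.* On $B(\theta^\star,r)$ we have $\nabla^2L_S\succeq(\delta-\zeta-Kr)I\succeq\frac\delta2I$, and $\|\nabla L_S(\theta^\star)\|\le\zeta$. The minimizer $\widehat\theta$ of $L_S$ on this ball therefore satisfies $\|\widehat\theta-\theta^\star\|\le2\zeta/\delta<r$. It is interior, and it is the only critical point in the ball. This proves (ii).

*Convergence.* The point $\widehat\theta$ is $\mathcal G_{t_J}$-measurable, and the vectors $\nabla\ell(\widehat\theta;\xi_t)$, $t\ge t_J$, are bounded martingale differences. Let $M_j$ be the largest norm of a partial sum of $\eta_t\nabla\ell(\widehat\theta;\xi_t)$ within block $j$, and let $\bar\eta_j$ be the largest step in that block. The maximal Azuma inequality, applied to each coordinate, gives
$$\mathbb P(M_j\ge\epsilon)\le2d\exp\big(-\epsilon^2/(4dK^2h\bar\eta_j)\big).$$
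If $\eta_t\log t\to0$, then $\bar\eta_j\log j\to0$, and $M_j\to0$ almost surely by the Borel–Cantelli lemma.

By the discrete Grönwall inequality, a run of block $j$ started at $\widehat\theta$ stays within $e^{Kh_j}M_j\le2M_j$ of $\widehat\theta$. With (7), this gives
$$\|\bar\theta_{j+1}-\widehat\theta\|\le(1-h\delta/2)\|\bar\theta_j-\widehat\theta\|+2M_j,$$
so $\bar\theta_j\to\widehat\theta$. Within block $j$ we have $\|\theta_t-\widehat\theta\|\le2\|\bar\theta_j-\widehat\theta\|+2M_j$, which proves (iii). ∎

**Proof of Theorem 1.** Fix $i$. The modified sample has the same law as $S$, so its run also satisfies (7) with probability at least $1-10/n$. With probability at least $1-N/n$, the index $i$ is not drawn before step $t_J$. The two runs then coincide up to $t_J$ and select the same $\theta^\star$.

Work on the intersection of this event with the two events (7). Set
$$D_j=\|\bar\theta_j-\bar\theta_j^{(i)}\|,\qquad m_j=\sum_{t_j\le t<t_{j+1}}\eta_t\mathbf 1\{i_t=i\}.$$
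Each update is $(1+K\eta_t)$-Lipschitz, and changing its sample moves the result by at most $2K\eta_t$. So the two versions of $\Psi_j$ differ by at most $4Km_j$ at every point. By (7),
$$D_J=0,\qquad D_{j+1}\le(1-h\delta/2)D_j+4Km_j .$$
For $T$ in block $j\ge J$, it follows that
$$\|\theta_T-\theta_T^{(i)}\|\le2D_j+4Km_j\le8K\sum_{l=J}^{j-1}(1-h\delta/2)^{j-1-l}m_l+4Km_j .$$
Since $\mathbb E\,m_l\le2h/n$, the right side has expectation at most $C/n$. The excluded events have total probability at most $(N+20)/n$. This proves the first bound.

The second bound follows by the usual replacement argument [10]. The function $\tilde\ell(\theta;z)=\ell(\theta;z)-L(\theta)$ is bounded by $K$ and is $2K$-Lipschitz in $\theta$. Since $\theta_T^{(i)}$ is independent of $Z_i$, we have $\mathbb E\,\tilde\ell(\theta_T^{(i)};Z_i)=0$. Hence
$$\big|\mathbb E[L(\theta_T)-L_S(\theta_T)]\big|\le\frac1n\sum_i\mathbb E\big|\tilde\ell(\theta_T;Z_i)-\tilde\ell(\theta_T^{(i)};Z_i)\big|\le2K\max_i\mathbb E\min\{1,\|\theta_T-\theta_T^{(i)}\|\}.\qquad∎$$

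**Proof of Corollary 1.** (a) For $t=\lceil A\lambda^2\rceil$ with $A\ge2$, we have $\Gamma_t\ge cA\lambda/(4+\log A)$. Taking $A$ large gives $N\le C\lambda^2$.

(b) The steps $\min\{\eta,\ c/\log(nd(t+1))\}$ satisfy (1) and equal $\eta$ for $t<T$. If $\eta T\ge C_0\lambda$, then $N=\lceil C_0\lambda/\eta\rceil$. Otherwise, the two runs differ with probability at most $T/n\le C_0\lambda/(\eta n)$.

(c) Take $L=L_S$ and use the filtration $(\mathcal G_t)$ from the start. The conditional means in Lemma 5 are exact for the run on $S$, and within $2K/n\le\tau/2$ for the run on the other data set. By Lemma 5 and Proposition 1, each run satisfies (7) with probability at least $1-10/n$. The proof of Theorem 1 then applies. ∎

### B.4 Proofs of Section 3.3

**Proof of Theorem 3.** All constants in this proof are absolute, $d_0$ is large and $c_1$ is small. Write
$$\theta=(s,x,y)\in\mathbb R\times\mathbb R^{2n}\times\mathbb R^k,\qquad k=d-2n-1\ge17n .$$
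The coordinate $s$ acts as a clock, $x$ records the sample, and $y$ amplifies the record.

*Step 1: a strongly Morse landscape.* Fix the following smooth functions, with profiles independent of $n$ and $d$.

- $g(y)=g_0(\|y\|)$, where $g_0$ is convex, equals $\rho^2/2$ on $[0,5]$, and is affine on $[6,\infty)$.
- $U(y)=f(\|y\|)+\beta\chi_1(\|y\|)y_1$. Here $f=-\rho^2/2$ on $[0,5]$ and $f=g_0$ on $[10,\infty)$. The only zero of $f'$ in $(0,\infty)$ is $7$, and $f''>0$ on $[6,8]$. The cutoff $\chi_1$ is supported in $[6,8]$ and equals $1$ on $[6.5,7.5]$. The constant $\beta>0$ is small.
- $\omega:\mathbb R\to[0,1]$ is even, vanishes on $[0,2]$, and equals $1$ on $[3,\infty)$.
- $V$ is even and equals $-s^2/40$ on $[0,1]$. It satisfies $V'<0$ on $(0,4)$, $V''(4)>0$ and $V'>0$ on $(4,\infty)$, and it is affine on $[5,\infty)$. On $[2,3]$, $V'\le-1-\|\omega'\|_\infty\|U-g\|_\infty$.

Define
$$W(s,x,y)=V(s)+g(x)+g(y)+\omega(s)\big(U(y)-g(y)\big).$$

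The functions $V$ and $g$ satisfy (A3) with an absolute constant. So does $U$, for the following reasons. Its Hessian is $-I$ on $\|y\|\le1$. For small $\beta$, its gradient is bounded below outside that ball and the shell $6.5\le\|y\|\le7.5$. On the shell, $\|\nabla U\|\le\beta/2$ forces $|f'(\rho)|\ge\beta/2$ at $\rho=\|y\|$. The Hessian eigenvalues $f''(\rho)$ and $f'(\rho)/\rho$ are then bounded away from zero.

If $2\le|s|\le3$, then $|\partial_sW|\ge1$. Elsewhere, $W$ is locally a sum of functions of $s$, $x$ and $y$ separately, each satisfying (A3). Hence $W$ satisfies (A3) with an absolute constant.

*Step 2: the loss.* Let $P$ be uniform on $\{1,\dots,2n\}$. A sample has a histogram $\nu\in\mathbb N^{2n}$ of total mass $n$, and there are at most $8^n$ histograms. Let $A_\nu$ be the support of $\nu$, so that $P(A_\nu)\le1/2$. Let $x_\nu=\nu/n-\mathbf 1/(2n)$. These points have norm at most $1$ and are at least $\sqrt2/n$ apart.

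By Hoeffding's inequality [14] and greedy selection, there are $e^{k/8}\ge8^n$ sign vectors in $\{-1,1\}^k$ at pairwise Hamming distance at least $k/4$. After normalization, they give unit vectors $v_\nu\in\mathbb R^k$ at pairwise distance at least $1$.

Fix three more smooth functions:

- $\chi$ equals $1$ on $[0,5]$ and $0$ on $[6,\infty)$;
- $\varphi$ takes values in $[0,1]$, and equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$;
- $\psi$ is nondecreasing, and equals $\rho^2/2-1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$.

With $\varepsilon=d^{-4}$ and $e_z$ the $z$-th basis vector of $\mathbb R^{2n}$, set
$$\begin{aligned}\ell(\theta;z)=W(\theta)&-\varepsilon\chi(\|y\|)\sum_\nu\varphi(n\|x-x_\nu\|)\langle v_\nu,y\rangle-\chi(\|x\|)\Big\langle e_z-\frac{\mathbf 1}{2n},x\Big\rangle\\&+40\sum_\nu\big(\mathbf 1\{z\in A_\nu\}-P(A_\nu)\big)\,\psi(\|y-3v_\nu\|).\end{aligned}$$

In each sum, the terms have disjoint supports. The derivatives of the $\varepsilon$-term up to order three are $O(\varepsilon n^3)=O(1/d)$. So (A1) and (A2) hold with an absolute $K$. The last two terms have mean zero. Thus $L$ differs from $W$ by $O(1/d)$ in $C^2$ norm, and (A3) holds for $d\ge d_0$.

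Fix a sample with histogram $\nu$. Write $v=v_\nu$ and $A=40(1-P(A_\nu))\in[20,40]$. Note that, for $\|x\|,\|y\|\le5$,
$$W=V(s)+\tfrac12\|x\|^2+\tfrac12(1-2\omega(s))\|y\|^2 .$$

*Step 3: the clock.* By symmetry, take $s_0>0$. Let $T_1$ be the first $t$ with $s_t>1$. Before $T_1$, we have $s_{t+1}=(1+\eta_t/20)s_t$. Since $s_0\le d^{-1/2}$,
$$10\log d\le\Gamma_{T_1}\le40\log(1/s_0)+1 .$$
On $[1,3]$, the clock advances at a speed bounded below, whatever $y$ is. It reaches $[3,4]$ at a step $T_2$ with $\Gamma_{T_2}\le\Gamma_{T_1}+C$. It then stays in $[3,4]$, because $s\mapsto s-\eta_tV'(s)$ is increasing and fixes $4$.

*Step 4: recording the sample.* For $t\le T_1$, induction gives
$$\|y_t\|\le1,\qquad\|x_t-x_\nu\|\le2e^{-\Gamma_t}+C\varepsilon n .$$
Indeed, each step multiplies $y_t$ and $x_t-x_\nu$ by $1-\eta_t$, and adds vectors of norm at most $\eta_t\varepsilon$ and $C\eta_t\varepsilon n$ respectively.

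Once $\Gamma_t\ge2\log d$, we have $\|x_t-x_\nu\|\le1/(4n)$. From then on, as long as $\|y_t\|\le5$, the $\varepsilon$-term equals $-\varepsilon\langle v,y\rangle$ and $x_t$ keeps contracting to $x_\nu$. Until $T_1$,
$$y_{t+1}-\varepsilon v=(1-\eta_t)(y_t-\varepsilon v).$$
Therefore $\|y_{T_1}-\varepsilon v\|\le6d^{-8}$. Write $y_t=a_tv+b_t$ with $b_t\perp v$. At $t=T_1$, we have $a_t\in[\varepsilon/2,2\varepsilon]$ and $\|b_t\|\le a_t/100$.

*Step 5: amplification.* Suppose $0<a_t\le4$ and $\|b_t\|\le a_t/100$. For $\nu'\ne\nu$, the point $3v_{\nu'}$ is at distance at least $3\sqrt3/2$ from the ray $\mathbb R_+v$. So only the term of index $\nu$ in the last sum can be active, and
$$y_{t+1}=\big(1+\eta_t(2\omega(s_t)-1-Ap_t)\big)y_t+\eta_t(\varepsilon+3Ap_t)v,\tag{8}$$
where $p_t=\psi'(\rho)/\rho\in[0,C]$ at $\rho=\|y_t-3v\|$. The coefficient of $y_t$ is positive, so the ratio $\|b_t\|/a_t$ does not increase.

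Between $T_1$ and $T_2$, (8) gives $\varepsilon/2\le a_t\le C\varepsilon$, with $p_t=0$. After $T_2$ we have $\omega=1$, and as long as $a_t\le3$,
$$(1+\eta_t)a_t\le a_{t+1}\le a_t+1/10 .$$
Hence, within a further time $C\log d$, $a_t$ enters $[2.9,3]$ and $y_t$ enters $B(3v,1/2)$.

In this ball $p_t=1$, and (8) becomes
$$y_{t+1}=y_t-\eta_t(A-1)(y_t-a^\ast v),\qquad a^\ast=\frac{3A+\varepsilon}{A-1}\in[3,3.2].$$
So $y_{t+1}$ is a convex combination of $y_t$ and $a^\ast v$, and the iterates never leave the ball. There,
$$L-L_S=\langle x_\nu,x\rangle-A\,\psi(\|y-3v\|)\ge-\tfrac54+20\cdot\tfrac78\ge1,\qquad\|\nabla_yL\|=\|y+\varepsilon v\|\ge1 .\qquad∎$$

**Proof of Proposition 2.** Write $w=1+\|\theta\|^2$ and $Q_z=\sum_\nu z_\nu\theta_\nu^2$. The quadratic form $Q_z$ has operator norm $1$, so (A1) and (A2) hold with an absolute $K$. We have $L=\sqrt w$. If $\|\nabla L\|\le1/2$, then $w\le4/3$ and $\nabla^2L\succeq w^{-3/2}I\succeq I/2$. This gives (A3).

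Let $E$ be the set of coordinates on which all $n$ samples equal $+1$. It is nonempty with probability $1-(1-2^{-n})^d\ge1-e^{-8}$. Assume this and fix $\nu^\ast\in E$. Almost surely, $\theta_{0,\nu^\ast}\ne0$.

A step with sample $z$ multiplies coordinate $\nu$ by $1-\eta_tm_\nu$, where
$$m_\nu=w^{-1/2}-2z_\nu/w+2Q_z/w^2 .$$
We have $|m_\nu|\le5$, and $m_\nu>0$ when $w>16$. Hence $w\le37$ at all times.

The ratio $|\theta_\nu/\theta_{\nu^\ast}|$ is unchanged when $z_\nu=1$. It is multiplied by at most $1-\eta_t/14$ when $z_\nu=-1$. For $\nu\notin E$, the steps of the second kind have infinite total duration almost surely, so the ratio tends to zero.

Consequently, $Q_{Z_i}(\theta_t)/\|\theta_t\|^2\to1$ for every $i$. Let $\rho_t$ be the norm of the restriction of $\theta_t$ to $E$. Then $\rho_t/\|\theta_t\|\to1$, and
$$\log\rho_{t+1}=\log\rho_t-\eta_t\big(m(1+\rho_t^2)+o(1)\big),\qquad m(w)=w^{-1/2}-2w^{-2}.$$
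The function $m$ is negative on $[1,2^{2/3})$ and positive on $(2^{2/3},37]$. Since $\eta_t\to0$ and $\Gamma_t\to\infty$, it follows that $1+\rho_t^2\to2^{2/3}$. Thus
$$L(\theta_t)-L_S(\theta_t)\longrightarrow1-2^{-2/3}>0.37 .$$
The gap is always at least $-1$, so Fatou's lemma gives
$$\liminf_t\mathbb E[L(\theta_t)-L_S(\theta_t)]\ge0.37(1-e^{-8})-e^{-8}\ge1/3 .\qquad∎$$
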